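# When Do Teams Mix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boerma, Tsyvinski and Zimin show that, under a product technology, identical firms can hire a continuum of different teams. We ask which technologies allow such mixing. For three-member teams with scalar types and a strictly submodular $C^3$ technology, the answer is governed by one explicit third-order expression. Where it is nonzero, equilibrium has dimension at most $3/2$, and it consists of countably many one-to-one matchings whenever types have densities. For analytic technologies we obtain a necessary and sufficient condition for mixing. For teams of any size and types of any dimension we prove a weaker conclusion for a generic technology, simultaneously for all type distributions: no part of an equilibrium gives every pair of members a joint density.

**JEL codes:** C78, D31, J01.

## 1 Introduction

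Why would identical firms hire different workforces? Is a continuum of equally profitable teams a general consequence of substitutability, or does it require a special technology? Can one tell from the technology alone?

With two sides, submodularity implies negative sorting whatever the functional form (Becker, 1973). For larger teams, Boerma, Tsyvinski and Zimin (2023), henceforth BTZ, pose the problem of characterizing sorting under submodularity. They solve it for the technology $z(1-x_1\cdots x_m)$ under a monotonicity assumption on the densities. Their equilibrium has countermonotonic branches and a mixed region, in which each firm is indifferent among a continuum of teams. They extend it to some technologies that serve as Taylor approximations of general ones.

We show that mixing does not pass from these approximations to the technologies they approximate. We make two contributions.

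First, we settle when teams of two workers and a firm can mix, for scalar types with densities and analytic, strictly submodular output. The test involves a single function $\kappa$ of the second and third derivatives of output. Unless $\kappa$ vanishes identically, mixing is confined to finitely many surfaces that do not depend on the distributions. The rest of the equilibrium consists of countably many one-to-one matchings. For an open and dense set of smooth, strictly submodular technologies, no distributions with densities produce mixing.

Second, we treat teams of any size. For a generic technology, no distributions support an equilibrium with a part in which every two members have a joint density. The exceptional set of technologies does not depend on the distributions, and it is small even in the $C^\infty$ topology. This conclusion is weaker than the first: with four or more members, we do not prove that each type joins only countably many teams.

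To illustrate, let two workers in the BTZ model both fail with probability $x_1x_2[1+\rho(1-x_1)(1-x_2)]$, where $|\rho|<1$. At $\rho=0$ failures are independent and teams can mix. At any other $\rho$ there is no mixing, for any distributions with densities.

**Related Literature.** Ahlin (2017) and Chade and Eeckhout (2018) study sorting in groups of substitutes. The mixed region of BTZ rests on joint mixability (Wang and Wang, 2016). Di Marino, Gerolin and Nenna (2017) and Gladkov and Zimin (2020) construct optimal plans with a density on a surface. In both papers the cost is a convex function of a sum, after a change of variables.

The closest general results are due to Pass (2012) and Moameni and Pass (2017). Pass bounds the dimension of an optimal plan using second derivatives. For three substitutes his bound is two. Moameni and Pass obtain concentration on countably many graphs under twist conditions, but their differential criterion fails for every strictly submodular three-member technology. No condition on the second derivatives at a team can exclude mixing here, since each such technology agrees to second order with one that mixes.

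Generic uniqueness for fixed distributions follows from an argument of Mañé (1996); see McCann and Rifford (2016) for transport problems. Bernard and Contreras (2008) extend that argument to finite-dimensional families of problems. We use the same monotonicity, but must cover all distributions at once. We also borrow the compactness of conditional expectations from Breiman and Friedman (1985), and a counting argument from Kővári, Sós and Turán (1954) and Córdoba (1977).

## 2 Model

### 2.1 Environment

**Agents.** A team has $n\ge3$ members: $n-1$ workers and a firm. Member $i$ has type $x_i$ in a compact box $X_i\subset\mathbb R^{d_i}$ with nonempty interior, drawn from a distribution $\mu_i$. Let $X=\prod_iX_i$.

**Technology.** Output is a continuous function $y$ on $X$. Subscripts on $y$ denote derivatives, and smoothness refers to a neighborhood of $X$. With scalar types, $y$ is *strictly submodular* if $y_{ij}<0$ for all $i\ne j$.

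**Assignment.** An assignment is a probability measure $\pi$ on $X$ with marginals $\mu_i$.

**Definition 1.** An assignment *mixes* if, for some $i$ and a $\mu_i$-positive set of types, the conditional distribution of the team given $x_i$ is not purely atomic. It has a *diffuse part* if some nonzero measure $\nu\le\pi$ has a Lebesgue density for every pair $(x_i,x_j)$, $i\neq j$.

A set of teams is *one-to-one* if any two of its teams differ in every coordinate. An assignment concentrated on countably many one-to-one sets does not mix. With scalar types, a one-to-one set is *countermonotonic* if, along it, one member's type rises while all the others fall.

### 2.2 Assignment Problem

**Primal Problem.** An assignment is optimal if it maximizes $\int y\,d\pi$.

**Dual Problem.** By Kellerer (1984), there are payoffs $u_1,\dots,u_n$ with

$$u_i(x_i)=\max_{x_{-i}}\Big[y(x)-\sum_{j\ne i}u_j(x_j)\Big] \tag{1}$$

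such that an assignment is optimal exactly when it is concentrated on the set of *break-even teams*

$$K=\{f=0\},\qquad f=\sum_iu_i-y\ge0 .$$

These payoffs are the equilibrium wages and firm values. By (1), they inherit the modulus of continuity of $y$. Any probability measure on $K$ is optimal for its own marginals.

## 3 Intuition for the Main Results

Let $n=3$, with scalar types and strictly submodular $y$. For $(i,j,k)$ a cyclic permutation of $(1,2,3)$, define

$$c_i=-y_{jk}>0,\qquad A_i=y_{ii}+\frac{c_jc_k}{c_i},\qquad V_i=c_j\partial_j-c_k\partial_k .$$

In equilibrium, marginal pay equals marginal product: $u_i'(x_i)=y_i(x)$. This confines the teams of a given type $x_i$ to a curve. Since $V_iy_i=0$, the curve has direction $V_i$.

Mixing imposes a second restriction. If break-even teams fill a surface, the Hessian of $f$ has rank one. Its off-diagonal entries are $c_1,c_2,c_3$, so rank one determines its diagonal and gives $u_i''(x_i)=A_i(x)$. A wage schedule has only one curvature at $x_i$. Hence $A_i$ must also be constant along the curve.

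Whether it is constant depends only on the technology. Define

$$\kappa=\sum_{(i,j)=(1,2),(2,3),(3,1)}c_ic_j\,\big(c_j\,y_{ijj}-c_i\,y_{iij}\big).$$

Direct differentiation, carried out in Appendix A.1, gives

$$V_iA_i=-\kappa/c_i^2. \tag{2}$$

When $\kappa\neq0$, the slope and curvature of one member's pay therefore locally identify both teammates. The quadratic and multilinear technologies of BTZ have $y_{iij}=0$, so they have $\kappa\equiv0$.

In larger teams, the technology need not determine wage curvature, and we argue differently. Consider two nearby technologies with similar diffuse equilibria. The change in $f$ is nonnegative on the old teams and nonpositive on the new ones, so it is nearly zero on both. The change in technology must then be absorbed by changes in individual pay. Most changes in the interaction between two members cannot be absorbed in this way.

## 4 Main Results

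### 4.1 Teams of Three

In this subsection $n=3$ and types are scalar.

**Theorem 1.** *Let $y$ be strictly submodular and $C^3$.*

1. *For arbitrary distributions, $K\cap\{\kappa\ne0\}$ has Hausdorff dimension at most $3/2$.*
2. *If the distributions have densities, there are countably many one-to-one sets whose union with $\{\kappa=0\}$ carries every optimal assignment. Each set either is countermonotonic or consists of teams satisfying*
$$y_i(x)=u_i'(x_i),\qquad A_i(x)=u_i''(x_i),\qquad i=1,2,3. \tag{3}$$
3. *For an open and dense set of strictly submodular $C^\infty$ technologies, no optimal assignment mixes, for any distributions with densities.*

The theorem assumes nothing about the shape of the densities or the regularity of the equilibrium. We do not claim that the sets satisfying (3) are monotone.

The proof of parts 2 and 3, in Appendix A.1, sorts teams by the rank of the Hessian of $f$, which exists at almost every team. Rank two produces countermonotonic sets, and rank one produces (3). Part 1 is proved in Appendix A.2.

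### 4.2 Technologies that Mix

We keep $n=3$ and scalar types. An *indifference surface* is a $C^2$ surface in the interior of $X$ along which

$$\frac{dx_1}{c_1}+\frac{dx_2}{c_2}+\frac{dx_3}{c_3}=0. \tag{4}$$

**Theorem 2.** *Let $y$ be strictly submodular and real analytic. Some distributions with densities have an optimal assignment that mixes if and only if $y$ has an indifference surface. Moreover:*

1. *If $\kappa\equiv0$, an indifference surface passes through every interior team.*
2. *Otherwise there are finitely many indifference surfaces, possibly none, which depend only on $y$ and have the following property. For all distributions with densities, every optimal assignment is concentrated on these surfaces and countably many one-to-one sets.*

Every indifference surface lies in $\{\kappa=0\}$. To test a technology, one therefore computes $\kappa$ and checks (4) on its zero set. The proof is in Appendix A.3.

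### 4.3 Teams of Any Size

We now allow any $n$ and any dimensions $d_i$. We use *prevalent* in the sense of Hunt, Sauer and Yorke (1992), the analogue of "almost every" in a function space.

**Theorem 3.** *Let $0\le k\le\infty$. For a prevalent, dense $G_\delta$ set of technologies in $C^k(X)$, no optimal assignment has a diffuse part, whatever the distributions.*

Strict submodularity is an open condition for $k\geq2$, so the theorem applies within that class.

The conclusion has an equivalent form. For every optimal assignment there are Lebesgue null sets $N_{ij}\subset X_i\times X_j$ such that almost every team has $(x_i,x_j)\in N_{ij}$ for some pair. To see this, let $N_{ij}$ carry the singular part of the pair's distribution; the mass left over would be diffuse.

The proof is in Appendix A.4. Its difficulty is that the distributions range over an infinite-dimensional set, and wages can change much faster than the technology. We show that, at every small scale, technology and wages together can move in fewer dimensions than we use to perturb the technology. A covering argument then gives measure zero.

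Theorem 3 leaves room for mixing in which some members move in lockstep. A count of Taylor coefficients, in Appendix A.5, excludes this when the mixed set is smooth.

**Proposition 4.** *Let types be scalar. For a residual set of $C^\infty$ technologies, the break-even teams contain no $C^\infty$ surface, whatever the distributions.*

## 5 Application

Let output be productivity times team quality, $y=z\,q(x_1,\dots,x_m)$, with scalar types and $z>0$. Call $q$ *additive* if $q=\Phi(\sum_ia_i(x_i))$ for smooth functions $\Phi,a_i$ with nonvanishing derivatives.

**Proposition 5.** *Let $y=zq$ be strictly submodular and real analytic.*

1. *For any $m\ge2$, some distributions have an optimal assignment in which the joint law of the $m$ workers is not singular if and only if $q$ is additive.*
2. *For $m=2$, some distributions with densities have an optimal assignment that mixes if and only if $q$ is additive. If $q$ is not additive, every optimal assignment for such distributions lies on countably many one-to-one sets.*

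The proof is in Appendix A.6. With two workers,

$$\kappa=z\,q_1^2q_2^2\;\partial_1\partial_2\log(q_1/q_2). \tag{5}$$

Thus $\kappa\equiv0$ reduces to the classical test for additive separability (see Leontief, 1947, and Debreu, 1960).

For the correlated failures of the introduction, $q=1-x_1x_2[1+\rho(1-x_1)(1-x_2)]$ and

$$\partial_1\partial_2\log\frac{q_1}{q_2}=\frac{2\rho}{[1+\rho(1-2x_1)(1-x_2)]^2}-\frac{2\rho}{[1+\rho(1-x_1)(1-2x_2)]^2}.$$

For $0<|\rho|<1$, this vanishes only at $x_1=x_2$. Output is strictly submodular on each box $[\varepsilon,1]^3$. Applying Proposition 5 to the restrictions of an optimal assignment to these boxes shows that no distributions with densities on $[0,1]$ generate mixing.

## 6 Conclusion

Mixing is not a general consequence of submodularity. For three members with scalar types and densities, we have identified the analytic, strictly submodular technologies that permit it. For larger teams, we have excluded its diffuse form for generic technologies.

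## Appendix: Proofs

### A.1 Theorem 1, Parts 2 and 3

**Identities.** We have

$$V_1c_1=c_3y_{233}-c_2y_{223},\qquad V_1c_2=c_3y_{133}-c_2y_{123},\qquad V_1c_3=c_3y_{123}-c_2y_{122}.$$

Therefore

$$c_1^2V_1A_1=c_1^2(c_2y_{112}-c_3y_{113})+c_1(c_3^2y_{133}-c_2^2y_{122})+c_2c_3(c_2y_{223}-c_3y_{233})=-\kappa .$$

Cyclic symmetry gives (2). The Jacobian of $\Psi_i(x)=(x_i,y_i(x),A_i(x))$ equals $V_iA_i$. Hence $\Psi_i$ is a local diffeomorphism wherever $\kappa\ne0$.

**The Hessian.** By (1), $u_i(t)+\Lambda t^2/2$ is convex, where $\Lambda=\max_{i,x}|y_{ii}|$. So $u_i$ has a second-order Taylor expansion almost everywhere. Let $\Gamma$ be the set of interior teams in $K$ at which all three expansions exist. When the distributions have densities, $\Gamma$ carries every optimal assignment.

At $x\in\Gamma$, the function $f$ has zero gradient and a positive semidefinite Hessian $H$. The off-diagonal entries of $H$ are positive, so all its entries are positive.

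A *direction* of a set $S\subset\Gamma$ at $x\in S$ is a limit of $(x'-x)/|x'-x|$ as $x'\to x$ in $S$. Since $f$ vanishes on $S$, every direction lies in $\ker H$. Call a set *negligible* if it is a countable union of sets, each with a null projection on some axis. Negligible sets have no mass when the distributions have densities.

**Lemma 1.** *Suppose the directions of $S\subset\Gamma$ at each of its points lie on one line. Then $S$ is covered by a negligible set and countably many closed countermonotonic sets.*

*Proof.* The isolated points of $S$ are countable. At any other point $x$, choose a direction $e$.

Suppose no coordinate of $e$ vanishes. Their signs $\sigma_i$ are not all equal, because $He=0$. For some integer $k$,

$$\sigma_i\sigma_j(x_i'-x_i)(x_j'-x_j)\ge|x'-x|^2/k$$

for all $i,j$ and all $x'\in S$ within $1/k$ of $x$. Group the points by $(\sigma,k)$ and cut each group into sets of diameter less than $1/k$. The closures of these sets are countermonotonic.

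Suppose instead that $e_i=0$ and $e_j\ne0$. The same grouping gives countably many sets on which $|x'-x|\le k|x_j'-x_j|$. On each, $x_i=g(x_j)$ for a Lipschitz function $g$, which we extend to $\mathbb R$. Because $e_i=0$, we have $g'=0$ at every non-isolated point of the original domain where $g$ is differentiable. The image of that domain is therefore null. ∎

**Part 2.** Lemma 1 covers the teams in $\Gamma$ where $H$ has rank at least two. Let $\Gamma_1$ be the remaining teams. There $H$ has rank one, so $H_{ii}=c_jc_k/c_i$ and (3) holds. Cover $\{\kappa\ne0\}$ by countably many open sets on which all three maps $\Psi_i$ are injective. On $\Gamma_1$, the value $\Psi_i(x)$ depends only on $x_i$. Each of these open sets therefore meets $\Gamma_1$ in a one-to-one set. ∎

**Part 3.** The teams of $\Gamma_1$ with $x_i=t$ lie on the smooth curve $\{x_i=t,\ y_i=u_i'(t)\}$, which is tangent to $V_i$. They all have the same value of $A_i$. If they accumulate at a point, Rolle's theorem shows that all derivatives of $A_i$ along the curve vanish there. By (2),

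$$\kappa=V_i\kappa=V_i^2\kappa=V_i^3\kappa=0 \tag{6}$$

at that point. If (6) has no solution in $X$ for any $i$, each type belongs to finitely many teams of $\Gamma_1$. Together with Lemma 1, this excludes mixing.

Having no solution is an open condition, since $X$ is compact. For density, add to $y$ a small polynomial $P$ of degree at most six. The function $V_1^k\kappa$ involves derivatives of order at most $k+3$. It is affine in $\partial_1\partial_2^{k+2}y$, with coefficient $c_1c_2^{k+2}\ne0$. The other values of $i$ are symmetric. Thus the four functions in (6) define a submersion in $(x,P)$. Its zero set has codimension four, while $x$ has three coordinates. Its projection onto the polynomials is therefore null. ∎

### A.2 Theorem 1, Part 1

It suffices to work near a team with $\kappa\ne0$. Put $\alpha(x)=(x_1,y_1(x))$ and $\beta(x)=(x_2,y_2(x))$. Since $y_{23}\ne0$, the pair $(x_1,\beta)$ is a $C^2$ coordinate system. In it, $y_1=F(x_1,\beta)$ and $\partial_{x_1}F=A_1$.

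The derivative of $(F,\partial_{x_1}F)$ in $\beta$ is invertible, because $\Psi_1$ is a local diffeomorphism. On a small convex product neighborhood $U$ in these coordinates, the maps

$$\beta\mapsto\Big(F(s,\beta),\ \frac{F(s',\beta)-F(s,\beta)}{s'-s}\Big),\qquad s\ne s', \tag{7}$$

have derivatives close to one invertible matrix. They are therefore uniformly bi-Lipschitz.

For $x,x'\in K$, the inequality $f\ge0$ gives

$$u_i(x_i')-u_i(x_i)\ge y_i(x)(x_i'-x_i)-\tfrac\Lambda2(x_i'-x_i)^2.$$

Adding the same inequality with $x$ and $x'$ exchanged shows that $\{(x_i,\ y_i(x)+\Lambda x_i):x\in K\}$ is a monotone set. Hence $\alpha(K)$ and $\beta(K)$ each meet $O(t/r)$ squares of an $r$-grid in any disc of radius $t\ge r$.

Call squares $a$ and $b$ *linked* if some $x\in K\cap U$ has $\alpha(x)\in a$ and $\beta(x)\in b$. The teams that realize one link form a set of diameter $O(r)$. Let $I$ be the number of links.

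Take squares $a,a'$ at distance $t$, with $t$ above a large multiple of $r$. Fix points $(s,p)\in a$ and $(s',p')\in a'$ of $\alpha(K\cap U)$. If $b$ is linked to both, any $\beta\in b\cap\beta(K\cap U)$ satisfies

$$F(s,\beta)=p+O(r),\qquad F(s',\beta)=p'+O(r).$$

This forces $|s-s'|$ to be comparable to $t$. By (7), all such $\beta$ lie in a disc of radius $O(r/t)$. So $a$ and $a'$ have $O(1/t)$ common links. Closer squares have $O(1/r)$ common links.

There are $O(1/r)$ choices of $a$, and $O(t/r)$ choices of $a'$ at each dyadic distance $t$. Summing gives $\sum_b\deg(b)^2=O(r^{-2}\log(1/r))$. There are $O(1/r)$ squares $b$, so the Cauchy–Schwarz inequality gives

$$I=O\big(r^{-3/2}\sqrt{\log(1/r)}\big).$$

This bounds the dimension by $3/2$. ∎

### A.3 Theorem 2

Put $\theta_i=A_i\,dx_i-dy_i$. This form is $c_jc_k$ times the left side of (4). Also

$$\theta_1\wedge d\theta_1=-dx_1\wedge dy_1\wedge dA_1,$$

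which vanishes exactly where $\kappa$ does. Hence every indifference surface lies in $\{\kappa=0\}$, and part 1 follows from the Frobenius theorem.

**An indifference surface supports mixing.** On such a surface $S$ we have $dy_i=A_i\,dx_i$ and $dx_i\ne0$. Locally on $S$, therefore, $y_i=p_i(x_i)$ with $p_i'=A_i$. Let $u_i$ be an antiderivative of $p_i$. Then $f=\sum_iu_i-y$ has zero gradient on $S$, and we choose the constants so that $f=0$ there. On $S$ we also have $f_{33}=c_1c_2/c_3>0$.Choose a small box on which $f_{33}>0$ and in which every segment parallel to the third axis meets $S$. Convexity along these segments gives $f\ge0$ on the box. Normalized area on the piece of $S$ in the box is thus optimal for its marginals. These marginals have densities, and the assignment mixes.

**Part 2.** Suppose $\kappa\not\equiv0$. The interior zero set of $\kappa$ is a relatively compact semianalytic set with empty interior. It is therefore a finite union of connected analytic submanifolds of dimension at most two (Bierstone and Milman, 1988). Set aside the surfaces on which $\theta_1$ restricts to zero. These are indifference surfaces and depend only on $y$.

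On each remaining surface $S$, the restriction of $\theta_1$ vanishes only on a countable union of analytic curves and points. Away from these, the directions of $\Gamma_1\cap S$ lie in the tangent plane of $S$ and in $\ker H=\ker\theta_1$. These two planes meet in a line, so Lemma 1 applies. It also applies to the part of $\Gamma$ on any curve.

The proof of Theorem 1 covers the rest of $\Gamma$. This gives part 2, and with it the necessity of an indifference surface for mixing. ∎

### A.4 Theorem 3

Rescale so that each $X_i$ is a unit cube. For $C\ge1$, let $\mathcal B_C$ be the set of continuous $y$ for which some probability measure with all pair densities at most $C$ is optimal for its own marginals.

If an optimal assignment has a diffuse part, restrict that part to the teams where its pair densities are bounded, and normalize. This shows that $y\in\mathcal B_C$ for some integer $C$.

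The set $\mathcal B_C$ is closed under uniform convergence. Indeed, normalized payoffs converge along a subsequence by Arzelà–Ascoli, the measures converge weakly, and both the density bound and the equality $\int f\,d\nu=0$ pass to the limit. We prove the following.

**Claim.** *For each $C$ there is a finite-dimensional space $\mathcal P$ of trigonometric polynomials such that, for every continuous $y$, the set $\{P\in\mathcal P:y+P\in\mathcal B_C\}$ is null.*

The claim shows that $\mathcal B_C\cap C^k(X)$ is nowhere dense and has prevalent complement. Countable intersections of prevalent sets are prevalent, so the theorem follows.

**The perturbations.** Let $M$ be even. Let $e_1,\dots,e_M$ be the functions $\sqrt2\cos2\pi lt$ and $\sqrt2\sin2\pi lt$, $1\le l\le M/2$, of the first coordinate $t$ of a type. They are orthonormal, and $\sum_ae_a^2=M$. Let $\mathcal P$ be spanned by the products $e_a(x_1)e_b(x_2)$, so that $\dim\mathcal P=M^2$. We choose $M$ in Lemma 2.

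**Witnesses.** Fix $y$ and put $c=1/(2n)$. A *witness* $w=(P,u,\nu)$ consists of $P\in\mathcal P$, continuous payoffs $u$, and a measure $\nu$ such that:

- $f=\sum_iu_i-y-P$ is nonnegative and vanishes $\nu$-almost everywhere;
- $\nu$ has mass in $[1/2,1]$ and pair densities $\rho_{ij}\le C$;
- each marginal density $\rho_i$ is at least $c$ almost everywhere on $E_i=\{\rho_i>0\}$.

Every $P$ with $y+P\in\mathcal B_C$ has a witness. Start from the probability measure in the definition of $\mathcal B_C$. Cycling through $i$ indefinitely, delete the remaining types whose current marginal density is below $c$, together with their teams. The deleted sets of types in each role are disjoint, so the total mass lost is at most $nc=1/2$. The limit measure has the required properties.

For a witness $w$, let $\mathcal H=\bigoplus_iL^2(\nu_i)$, where $\nu_i$ is the $i$-th marginal. Define $T:\mathcal H\to L^2(\nu)$ by $T\phi=\sum_i\phi_i(x_i)$, and put

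$$L(w)=\{(Q,\phi)\in\mathcal P\times\mathcal H:\ T\phi=Q\}.$$

The components of $T^*g$ are the conditional expectations of $g$ given each $x_i$. Thus $T^*T=I+R$, where $R$ has off-diagonal kernels $\rho_{ij}/(\rho_i\rho_j)$. The squared Hilbert–Schmidt norm of $R$ is at most $n^2C^2/c^2$. In particular, $R$ is compact.

**Lemma 2.** *If $M$ is large enough in terms of $n$ and $C$, then $\dim L(w)\le M^2-1$ for every witness.*

*Proof.* The operator $R$ has at most $D=4n^2C^2/c^2$ eigenvalues below $-1/2$. Let $\mathcal H_1$ be the orthogonal complement of their eigenvectors. On $\mathcal H_1$ we have $T^*T\ge1/2$. So $T$ is injective there, and $\|g\|^2\le2\|T^*g\|^2$ for $g\in T\mathcal H_1$. With $\mathcal S=\{Q\in\mathcal P:Q\in T\mathcal H_1\}$, we obtain

$$\dim L(w)\le D+\dim\mathcal S.$$

Give $\mathcal P$ the Lebesgue $L^2$ inner product, and consider the quadratic forms

$$B_1(Q)=\|Q\|^2_{L^2(\nu)},\qquad B_2(Q)=\|T^*Q\|^2.$$

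The eigenvalues of $B_1$ are at most $C$, and its trace is $M^2\nu(X)\ge M^2/2$.

To bound the trace of $B_2$, fix $b$ and $j\ne1$. The $(1,j)$-marginal of the signed measure $e_b(x_2)\nu$ has a density $\sigma$ with $|\sigma|\le\sqrt2C$. The $j$-th component of $T^*(e_ae_b)$ is

$$\rho_j(x_j)^{-1}\int e_a(x_1)\,\sigma(x_1,x_j)\,dx_1 .$$

By Bessel's inequality, the squared $L^2(\nu_j)$ norms of these functions sum over $a$ to at most $2C^2/c$. For $j=1$, exchange the roles of $a$ and $b$. Hence $\operatorname{tr}B_2\le2nMC^2/c$.

Since $B_1\le2B_2$ on $\mathcal S$,

$$M^2/2\le4nMC^2/c+C\,(M^2-\dim\mathcal S).$$

For large $M$, this gives $M^2-\dim\mathcal S>D$. ∎

Fix such an $M$. For two witnesses define

$$d(w,w')=\|P-P'\|_\infty+\sum_i\|u_i-u_i'\|_{L^\infty(E_i\cap E_i')},$$

$$\Delta(w,w')=\|P-P'\|_\infty+\sum_i\|u_i-u_i'\|_\infty+\sum_{i<j}\|\rho_{ij}-\rho_{ij}'\|_{L^1}.$$

Then $d\le\Delta$, and $\Delta$ is a separable pseudometric. We will not need a triangle inequality for $d$. Since $\rho_i,\rho_i'\ge c$ on their positivity sets, the symmetric difference of $E_i$ and $E_i'$ has measure at most $\Delta/c$.

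The key inequalities are

$$f'-f\ge0\quad\nu\text{-a.e.},\qquad f'-f\le0\quad\nu'\text{-a.e.} \tag{8}$$

**Lemma 3.** *Let $G_j\subset E_j\cap E_j'$ omit measure at most $c/(2nC)$ from each of $E_j$ and $E_j'$. Then, with $C_1\ge1$ depending only on $n$ and $C$,*

$$d(w,w')\le C_1\Big(\|P-P'\|_\infty+\sum_j\|u_j-u_j'\|_{L^1(G_j)}\Big).$$

*Proof.* Write $\phi=u'-u$ and $Q=P'-P$. Restrict $\nu$ to the teams with $x_j\in G_j$ for all $j\ne i$. The $i$-th marginal density remains at least $c/2$ on $E_i$. By (8), $\phi_i\ge Q-\sum_{j\ne i}\phi_j$ almost everywhere for this measure. Averaging conditionally on $x_i$ gives

$$\phi_i\ge-\|Q\|_\infty-\frac{2C}{c}\sum_{j\ne i}\|\phi_j\|_{L^1(G_j)}\quad\text{a.e. on }E_i .$$

Using $\nu'$ gives the corresponding upper bound on $E_i'$. ∎

**Lemma 4.** *Suppose $\Delta(w,w^k)\to0$ and $d(w,w^k)\le r_k$, with $r_k>0$. Put*

$$Q^k=(P^k-P)/r_k,\qquad\phi_i^k=\mathbf 1_{E_i\cap E_i^k}\,(u_i^k-u_i)/r_k .$$

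*Then a subsequence of $(Q^k,\phi^k)$ converges in $\mathcal P\times\mathcal H$ to an element of $L(w)$.*

*Proof.* The functions $\psi^k=\sum_i\phi_i^k-Q^k$ are essentially bounded by one. They equal $(f^k-f)/r_k$ on $\prod_i(E_i\cap E_i^k)$. The complement of this set has mass $o(1)$ under both $\nu$ and $\nu^k$.

The integral of $\psi^k$ depends only on the one-member marginals and the $(1,2)$-marginal. These converge in $L^1$. By (8),

$$\int|\psi^k|\,d\nu=\int\psi^k\,d\nu+o(1)=\int\psi^k\,d\nu^k+o(1)\le o(1).$$

So $\psi^k\to0$ in $L^2(\nu)$. Pass to a subsequence along which $Q^k\to Q$ and $R\phi^k$ converges. Then $T\phi^k\to Q$. It follows that $\phi^k=T^*T\phi^k-R\phi^k$ converges, and its limit $\phi$ satisfies $T\phi=Q$. ∎

Choose $\delta\in(0,1)$ so small that $J=(3C_1/\delta)^{M^2-1}$ satisfies $J\delta^{M^2}<1$.

**Lemma 5.** *Each witness $w$ has an $\varepsilon(w)>0$ with the following property. For every $r>0$, a family of witnesses $w_a$ satisfying*

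$$\Delta(w,w_a)<\varepsilon(w),\qquad d(w,w_a)\le r,\qquad d(w_a,w_b)>\delta r\quad(a\ne b)$$

*has at most $J$ members.*

*Proof.* Otherwise there is a sequence of such families, each with $\lfloor J\rfloor+1$ members, that converge to $w$ in $\Delta$. Apply Lemma 4 to each member in turn. This gives $\lfloor J\rfloor+1$ points in the unit ball of $L(w)$, for the norm $\|Q\|_\infty+\sum_i\|\phi_i\|_{L^1(E_i)}$.

Apply Lemma 3 to $w_a,w_b$ with $G_j=E_j\cap E_j^a\cap E_j^b$. It shows that the limit points are at mutual distance at least $\delta/C_1$. By comparing volumes and using Lemma 2, the unit ball contains at most $(1+2C_1/\delta)^{M^2-1}\le J$ such points. This is a contradiction. ∎

**Proof of the claim.** By separability, the witnesses split into countably many classes $Z$ whose $\Delta$-diameter is less than one and less than $\varepsilon(w)$ for every $w\in Z$.

Fix a class. For $w\in Z$ and $r>0$, choose a maximal subset of $\{w'\in Z:d(w,w')\le r\}$ with mutual $d$-distances above $\delta r$. By Lemma 5 it has at most $J$ points. By maximality, the $d$-balls of radius $\delta r$ around these points cover that set.

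Starting from $r=1$ and iterating, we cover $Z$ by at most $J^k$ $d$-balls of radius $\delta^k$. Since $\|P-P'\|_\infty\le d$, the polynomials occurring in $Z$ have outer measure $O\big((J\delta^{M^2})^k\big)$. This tends to zero. ∎

### A.5 Proposition 4

Suppose $K$ contains a smooth surface. Pass to an open piece on which each coordinate either is constant or has nonvanishing differential. Let $k\ge2$ coordinates be nonconstant. After relabeling, the piece is given by $x_j=g_j(x_1,x_2)$ for $3\le j\le k$, with the other coordinates fixed.

For $j\le k$, the function $u_j$ is Lipschitz and $u_j'(x_j)=y_j$ almost everywhere on the piece. So $u_j$ is smooth on the corresponding interval. After absorbing a constant into $u_1$, the following $k-1$ identities hold on the piece:

$$y=\sum_{j\le k}u_j(x_j),\qquad y_j=u_j'(x_j)\quad(3\le j\le k).$$

Require them only to order $N$ at one point, and put $b=\binom{N+2}{2}$. The point and the relevant Taylor coefficients of $g_j$ and $u_j$ involve at most $n+(k-2)b+n(N+2)$ parameters.

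Replace $y$ by $y+P$, with $P$ a polynomial of degree at most $N+1$. For fixed parameters, the identities impose $(k-1)b$ independent affine conditions on $P$. Indeed, they prescribe distinct Taylor coefficients once $x_j-g_j$ replaces $x_j$ as a coordinate.

Choose $N$ with $b>n(N+3)$. The conditions then outnumber the parameters, so the admissible $P$ form a null set. For parameters in a compact set, the admissible technologies form a closed set, which is therefore nowhere dense. A countable union over compact sets and labelings completes the proof. ∎

### A.6 Proposition 5

Strict submodularity means $q_i<0$ and $q_{ij}<0$.

**Additive quality.** Normalize $\Phi'>0$, so that $\Phi''<0$. For $\lambda>0$, put $u_i=\lambda a_i$ and $v(z)=\max_a[z\Phi(a)-\lambda a]$, the maximum being over the range of $\sum_ia_i$. All teams on the hypersurface $z\Phi'(\sum_ia_i)=\lambda$ break even. Choose $\lambda$ so that it passes through an interior team. Normalized area on a small piece is then optimal for its marginals, which have densities. It mixes and gives the workers a joint density.

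**Part 1, necessity.** Payoffs are Lipschitz. If the workers' joint law is not singular, the first-order conditions $zq_i=u_i'(x_i)$ hold, for some $z$, on a set of worker profiles of positive Lebesgue measure. On that set,

$$G^{ij}:=\log(q_i/q_j)=\log|u_i'(x_i)|-\log|u_j'(x_j)|.$$

Take approximate derivatives along coordinate lines. Almost everywhere on the set, $\partial_lG^{ij}=0$ for $l\ne i,j$, and $\partial_i\partial_jG^{ij}=0$. By analyticity, these identities hold everywhere.

Since $G^{ij}=G^{i1}-G^{j1}$, they imply $q_i/q_j=a_i'(x_i)/a_j'(x_j)$ for some functions $a_i$ with nonvanishing derivatives. In the coordinates $a_i$, all partial derivatives of $q$ coincide. So $q$ is a function of $\sum_ia_i$.

**Part 2.** Substituting $c_1=-q_2$, $c_2=-q_1$ and $c_3=-zq_{12}$ into $\kappa$ gives (5). If $q$ is not additive, the previous paragraph shows that $\partial_1\partial_2\log(q_1/q_2)\not\equiv0$. The set $\{\kappa=0\}$ then projects onto a null set of pairs $(x_1,x_2)$.

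By (4), an indifference surface would project onto an open set of pairs. So there is none, and Theorem 2 gives the conclusion. ∎

## References

Ahlin, C. (2017). Matching patterns when group size exceeds two. *AEJ: Microeconomics* 9.

Becker, G. (1973). A theory of marriage: Part I. *Journal of Political Economy* 81.

Bernard, P. and G. Contreras (2008). A generic property of families of Lagrangian systems. *Annals of Mathematics* 167.

Bierstone, E. and P. Milman (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67.

Boerma, J., A. Tsyvinski and A. Zimin (2023). Sorting with teams. arXiv:2109.02730.

Breiman, L. and J. Friedman (1985). Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association* 80.

Chade, H. and J. Eeckhout (2018). Matching information. *Theoretical Economics* 13.

Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics* 99.

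Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*. Stanford University Press.

Di Marino, S., A. Gerolin and L. Nenna (2017). Optimal transportation theory with repulsive costs. arXiv:1506.04565.

Gladkov, N. and A. Zimin (2020). An explicit solution for a multimarginal mass transportation problem. arXiv:1809.08554.

Hunt, B., T. Sauer and J. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS* 27.

Kellerer, H. (1984). Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 67.

Kővári, T., V. Sós and P. Turán (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3.

Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15.

Mañé, R. (1996). Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity* 9.

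McCann, R. and L. Rifford (2016). The intrinsic dynamics of optimal transport. arXiv:1505.00830.

Moameni, A. and B. Pass (2017). Solutions to multi-marginal optimal transport problems concentrated on several graphs. arXiv:1507.05923.

Pass, B. (2012). On the local structure of optimal measures in the multi-marginal optimal transportation problem. *Calculus of Variations and PDE* 43.

Wang, B. and R. Wang (2016). Joint mixability. *Mathematics of Operations Research* 41.
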